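# Hereditary failure of constraint qualification for integral functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** Léonard describes the minimizers of a convex integral functional under linear constraints by means of multipliers in the algebraic bidual of the space $W$ of constraint functions. Such multipliers exist on the relative algebraic interior of the domain of the conjugate functional.

For the relative entropy on a nonatomic probability space, we construct an infinite-dimensional space $V$ of functions with some exponential moments such that this interior is empty for *every* infinite-dimensional subspace $W$ of $V$. If $W$ is also closed, a generic point of the domain has no multiplier, not even a degenerate one. No such space $V$ consists of functions with all exponential moments.

More generally, let the measure be bounded and nonatomic, and let $\gamma\not\equiv0$ be a nonnegative lower semicontinuous convex integrand, finite near $0$, with $\gamma(0)=0$. Its Orlicz space contains such a $V$ if and only if no constant $C$ satisfies $\gamma(2x)\le C(1+\gamma(x)+\gamma(-Cx))$ for all $x$. The construction uses Gowers' solution of the hyperplane problem.

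*Keywords:* convex integral functionals, entropy, constraint qualification, Orlicz spaces, Gowers' space.

*Mathematics Subject Classification:* 52A41, 46E30, 46B03, 49N15.

## 1. Introduction

Take a nonzero $\sigma$-finite measure $R$ on $(\Omega,\mathcal A)$ and a function $\gamma:\mathbb R\to[0,\infty]$. We assume throughout that

$$
(1.1)\qquad\left|\begin{array}{l}\gamma\text{ is convex, lower semicontinuous and finite near }0,\quad\gamma(0)=0,\quad\gamma\not\equiv0;\\ \text{either }\gamma\text{ is finite everywhere, or }R\text{ is bounded and nonatomic.}\end{array}\right.
$$

Put $I_\gamma(u)=\int_\Omega\gamma(u)\,dR$. Identifying functions which agree almost everywhere, define

$$
L=\{u\,;\ I_\gamma(tu)+I_\gamma(-tu)<\infty\text{ for some }t>0\},\qquad U=\{u\,;\ I_\gamma(tu)<\infty\text{ for all }t\in\mathbb R\}.
$$

For a vector subspace $W$ of $L$, let $\Psi_W$ be the restriction of $I_\gamma$ to $W$, and let $\Psi_W^*$ be its conjugate on the algebraic dual $W^*$. We call $W$ *qualified* if $\operatorname{ridom}\Psi_W^*$, the relative algebraic interior (or intrinsic core) of $\operatorname{dom}\Psi_W^*$, is nonempty.

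Finite-dimensional spaces are always qualified. An infinite-dimensional space is *hereditarily unqualified* if none of its infinite-dimensional subspaces is qualified. We determine when $L$ contains such a space.

**The motivations.** When $W\subset U$, the number $\Psi_W^*(\ell)$ is the least value of $\int\gamma^*(f)\,dR$ under the constraints $\int wf\,dR=\langle\ell,w\rangle$, $w\in W$. For $W\subset L$, the entropy must first be extended to singular forms, see [Lé3]. A *multiplier* at $\ell$ is an element of the algebraic subdifferential $\partial\Psi_W^*(\ell)\subset W^{**}$.

The starting point of Léonard's paper [Lé1] is that every $\ell\in\operatorname{ridom}\Psi_W^*$ has a multiplier $\xi$. One then has $\ell\in\partial\overline{\Psi_W}(\xi)$, where $\overline{\Psi_W}$ is the biconjugate on $W^{**}$. This is the representation (1.4) of [Lé1]. The biconjugate is computed there for $W\subset U$, and is applied to minimization problems in [Lé2]. In [Lé3] the representation is extended to $W\subset L$, under the assumption that the constraint set meets the intrinsic core.

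The method is designed for infinitely many constraints and imposes no topology on the multipliers. It can still be void on a given space: for the entropy on $[-1,1]$, the space $U$ itself is not qualified. In this example, however, the subspace of odd functions is qualified. One may therefore hope that the method always applies to some infinite family of linear combinations of the given constraints.

**The results.** This hope is correct in the setting of [Lé1] and false in that of [Lé3]. Call $u\in L$ *one-sided* if the interval $\{t\in\mathbb R\,;\ I_\gamma(tu)<\infty\}$ is a half-line. Under (1.1), we prove the following.

- The space $U$ never contains a hereditarily unqualified subspace.
- The space $L$ contains one if and only if it contains a one-sided function.
- If $R$ is bounded and nonatomic, $L$ contains none if and only if

$$
\exists\,C>0,\ \forall x\in\mathbb R,\qquad\gamma(2x)\le C\big(1+\gamma(x)+\gamma(-Cx)\big).\tag{1.2}
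$$

Condition (1.2) holds for even integrands and under the $\Delta_2$-condition. It fails for $\tau(x)=e^x-x-1$, the integrand of the relative entropy.

The hereditarily unqualified space that we construct is reflexive, and on each of its closed subspaces the algebraic biconjugate adds no point to the domain. If $\gamma$ is strictly convex, multipliers exist only on a meagre set for each of its closed infinite-dimensional subspaces. Thus no weaker qualification condition can give the representation on more than a meagre set.

**Some known results.** Positive cones of function spaces often have an empty intrinsic core; this motivates the quasi relative interior of Borwein and Lewis [BoL]. Borwein [Bor] gave infinite systems of constraints whose maximum entropy solution does not satisfy the dual formula. These examples concern one system at a time, and we know of no earlier example in which the failure passes to all infinite-dimensional subspaces. A finite-dimensional relative of our question is the existence of convex bodies without almost symmetric projections of large rank [GLT].

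Our example rests on the space of Gowers [Gow], through its tightness by support (see [FeR]), and on the classical embedding of $\ell_\infty$ in Orlicz spaces without the $\Delta_2$-condition. The positive results use the disjointification method of Kadec and Pełczyński [KaP].

**Outline of the paper.** Section 2 relates qualification to a symmetry property of the gauge of $I_\gamma$, and shows that algebraic multipliers are automatically continuous. Section 3 gives a zero-one law for the existence of multipliers. Qualified subspaces are extracted in Section 4, and the example is built in Section 5. Section 6 contains the main result, Theorem 6.2, and its application to the entropy.

## 2. Preliminaries from convex analysis

**Basic convex analysis.** Stars denote algebraic duals and primes denote topological duals. We use two classical results.

(2.1) *Result* (Fenchel duality, see [EkT]). Let $F$ be a proper convex function on a normed space $X$, with $F(0)<\infty$. For $\ell\in X'$ and $N>0$,

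$$
\sup_{\|x\|\le N}\{\langle\ell,x\rangle-F(x)\}=\inf_{\ell'\in X'}\{F^*(\ell')+N\|\ell-\ell'\|\}.
$$

(2.2) *Result* (the Brøndsted–Rockafellar theorem, in the form given by Ekeland's principle, see [EkT]). Let $F$ be convex and lower semicontinuous on a Banach space $X$, with $\inf F=0$. Let $\varepsilon,\lambda>0$ and $F(w)\le\varepsilon$. Then there are $v\in X$ and $m\in\partial F(v)\cap X'$ such that $F(v)\le\varepsilon$, $\|v-w\|\le\lambda$ and $\|m\|\le\varepsilon/\lambda$.

**A priori estimates without symmetry.** Let $\Psi:V\to[0,\infty]$ be convex on a vector space $V$, with $\Psi(0)=0$. Let $\Psi^*$ be its conjugate on $V^*$ and $\overline\Psi$ its biconjugate on $V^{**}$. Put

$$
p(v)=\inf\{\beta>0\,;\ \Psi(v/\beta)\le1\},\qquad\|v\|=\max(p(v),p(-v)).\tag{2.3}
$$

We assume that $\|\cdot\|$ is a finite norm, and take $V'$ and $V''$ with respect to it. The gauge $p$ is sublinear, and $p\le1+\Psi$.

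**Proposition 2.1.** *The linear span of $\operatorname{dom}\Psi^*$ is $V'$. Every linear form on $V'$ which is bounded above on $\{\Psi^*\le1\}$ belongs to $V''$.*

*Proof.* Let $K=\{\ell\in V^*\,;\ \ell\le p\}$. Since $p\le1+\Psi$, we have $K\subset\{\Psi^*\le1\}$. Conversely, Young's inequality gives $\ell\in(1+\Psi^*(\ell))K$ for $\ell\in\operatorname{dom}\Psi^*$.

The set $K$ is convex and weak* compact in $V'$. By the Hahn–Banach theorem, its support function is $p$. Hence the weak* compact set $\operatorname{conv}(K\cup-K)$ has support function $\|\cdot\|$, so it is the unit ball of $V'$. This proves the first assertion.

Let $\xi$ be linear on $V'$ with $\xi\le M$ on $K$. It suffices to show that $\xi$ is bounded below on $K$. Otherwise, choose $\ell_n\in K$ with $\langle\xi,\ell_n\rangle\le-4^n$ and put $\ell=\sum_{n\ge1}2^{-n}\ell_n$. Since $p\ge0$, each $\ell-2^{-n}\ell_n$ belongs to $K$. Thus $\langle\xi,\ell\rangle\le M-2^n$ for all $n$, which is impossible. ■

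As in [Lé1], we identify $\xi\in V^{**}$ with its restriction to $V'$. Proposition 2.1 then gives

$$
\operatorname{dom}\overline\Psi\subset V''\quad\text{and}\quad\partial\Psi^*(\ell)\subset V''\ \text{ for all }\ell\in\operatorname{dom}\Psi^*.\tag{2.4}
$$

*Remark.* The series argument is the classical one for the continuity of positive linear forms. Inclusions of the type (2.4) are obtained in [Lé1, Lemma 2.1] and [Lé3, Theorem 3.6] under a coercivity assumption. For the norm (2.3), that assumption is unnecessary.

Call a subspace of $V$ *quasi-symmetric* if $\|\cdot\|\le Cp$ on it for some constant $C$. The next lemma is a form of the Moreau–Rockafellar duality between coercivity and continuity, see [Ro1].

**Lemma 2.2.** *For $\ell\in\operatorname{dom}\Psi^*$, the following are equivalent:*

(i) *$\ell\in\operatorname{ridom}\Psi^*$;*

(ii) *the set $S_\ell=\{v\,;\ \Psi(v)-\langle\ell,v\rangle\le1\}$ is bounded;*

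(iii) *$\Psi^*$ is bounded on a neighbourhood of $\ell$ in $V'$.*

*In particular, if $V$ is quasi-symmetric then $0\in\operatorname{ridom}\Psi^*$, and if $\ell\in\operatorname{ridom}\Psi^*$ then $\ker\ell$ is quasi-symmetric.*

*Proof.* The affine hull of $\operatorname{dom}\Psi^*$ is $V'$, so (iii) implies (i).

Assume (i). For each $m\in V'$ there is $t>0$ with $\Psi^*(\ell+tm)<\infty$. Then $t\langle m,v\rangle\le\Psi^*(\ell+tm)+1$ on $S_\ell$, and the uniform boundedness principle gives (ii).

Assume (ii) and take $r>\sup_{S_\ell}\|v\|$. By convexity, $\Psi(v)-\langle\ell,v\rangle\ge\|v\|/r$ when $\|v\|\ge r$. Therefore

$$
\Psi(v)-\langle\ell,v\rangle\ge\|v\|/r-1-\Psi^*(\ell),\qquad v\in V.
$$

This gives $\Psi^*(\ell+m)\le1+\Psi^*(\ell)$ for $\|m\|\le1/r$, which is (iii).

The last two assertions follow from $S_0\subset\{p\le1\}$ and $\{p<1\}\cap\ker\ell\subset S_\ell$. ■

## 3. A zero-one law for the multipliers

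From now on, $p$ and $\|\cdot\|$ are given by (2.3) with $\Psi=I_\gamma$ on $L$.

The space $L$ is the Orlicz space of $\max(\gamma(x),\gamma(-x))$, see [RaR]. Its Luxemburg norm $\|\cdot\|_\diamond$ is a lattice norm, and $\|\cdot\|\le\|\cdot\|_\diamond\le2\|\cdot\|$. In particular $L$ is complete, and its convergent sequences have almost everywhere convergent subsequences. By Fatou's lemma, $I_\gamma$ and $\|\cdot\|$ are lower semicontinuous for almost everywhere convergence. We also have

$$
p(u)\le1\iff I_\gamma(u)\le1,\qquad p(u\mathbf 1_A)\le p(u)\quad(A\in\mathcal A).
$$

Let $W$ be a closed subspace of $L$. We give $D_W=\operatorname{dom}\Psi_W^*$ the distance

$$
\|\ell-\ell'\|+|\Psi_W^*(\ell)-\Psi_W^*(\ell')|.
$$

This identifies $D_W$ with the graph of $\Psi_W^*$. The graph is obtained from the closed epigraph by removing its translates by $(0,1/n)$, $n\ge1$. It is thus a $G_\delta$ subset of $W'\times\mathbb R$, and $D_W$ is a Baire space. Convexity and lower semicontinuity give

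$$
(1-t)\ell+t\ell'\to\ell\ \text{ in }D_W\text{ as }t\downarrow0,\qquad\ell,\ell'\in D_W.\tag{3.1}
$$

A *degenerate multiplier* at $\ell\in D_W$ is a linear form which is not constant on $D_W$ and attains its maximum over $D_W$ at $\ell$.

**Theorem 3.1.** *Let $\gamma$ be strictly convex on its domain, and let $W$ be a closed subspace of $L$.*

(a) *If $W$ is qualified, multipliers exist on a dense open subset of $D_W$.*

(b) *If $W$ is not qualified, the points with a multiplier form a meagre subset of $D_W$.*

(c) *If $W'$ is separable, the points with a degenerate multiplier form a meagre subset of $D_W$.*

Part (b) is related to Rockafellar's theorem on the local boundedness of monotone operators [Ro2]. Part (c) is a variant of Phelps' theorem on support points [Phe].

*Proof.* Write $\Psi=\Psi_W$.

(a) By Lemma 2.2, $\operatorname{ridom}\Psi^*$ is open and $\Psi^*$ is continuous, hence subdifferentiable, on it. It is dense by (3.1).

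(b) For $N\ge1$, consider the closed subset of $D_W$

$$
E_N=\Big\{\ell\in D_W\,;\ \Psi^*(\ell)=\sup_{\|v\|\le N}\{\langle\ell,v\rangle-\Psi(v)\}\Big\}.
$$

A multiplier $\xi$ at $\ell$ is continuous by (2.4). For $N\ge\|\xi\|$, we have $\Psi^*(\ell')+N\|\ell-\ell'\|\ge\Psi^*(\ell)$ for all $\ell'\in W'$, so $\ell\in E_N$ by (2.1). It remains to show that $E_N$ has empty interior.

We first prove that

$$
v\in W,\quad\ell\in E_N\cap\partial\Psi(v)\quad\Longrightarrow\quad\|v\|\le N.\tag{3.2}
$$

Here $v$ minimizes $\Psi-\ell$, and there is a minimizing sequence $(z_k)$ with $\|z_k\|\le N$. For $x,y\in\operatorname{dom}\gamma$, put

$$
\Delta(x,y)=\tfrac12\gamma(x)+\tfrac12\gamma(y)-\gamma\big(\tfrac{x+y}2\big).
$$

Then

$$
0\le\int\Delta(v,z_k)\,dR\le\tfrac12\big[(\Psi-\ell)(z_k)-(\Psi-\ell)(v)\big]\to0.
$$

The function $\Delta(x,\cdot)$ is positive away from $x$, nonincreasing to the left of $x$ and nondecreasing to its right. Hence a subsequence of $(z_k)$ tends to $v$ almost everywhere, and (3.2) follows.

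Now fix $\ell\in D_W$ and put $F=\Psi-\ell+\Psi^*(\ell)$, so that $\inf F=0$. The function $F$ is bounded on $S_\ell$, and $S_\ell$ is unbounded by Lemma 2.2. Take a convex combination of an almost minimizer of $F$ and a remote point of $S_\ell$, with a small weight on the latter. This gives $w_n$ with $F(w_n)\le1/n$ and $\|w_n\|\ge n$.

Apply (2.2) with $\lambda=\|w_n\|/2$. We obtain $v_n$ and $m_n\in\partial F(v_n)$ with

$$
F(v_n)\le1/n,\qquad\|v_n\|\ge n/2,\qquad\|m_n\|\le2/n^2,\qquad|\langle m_n,v_n\rangle|\le3/n.
$$

Then $\ell_n=\ell+m_n$ belongs to $\partial\Psi(v_n)$, and

$$
\Psi^*(\ell_n)=\Psi^*(\ell)+\langle m_n,v_n\rangle-F(v_n)\to\Psi^*(\ell).
$$

Thus $\ell_n\to\ell$ in $D_W$, while (3.2) shows that $\ell_n\notin E_N$ for $n>2N$.

(c) Degenerate multipliers are continuous by Proposition 2.1. Let $(\ell_i)$ be norm dense in $D_W$. Let $H_{i,N}$ be the set of $\ell\in D_W$ having a degenerate multiplier $\xi$ with $\|\xi\|\le N$ and $\langle\xi,\ell-\ell_i\rangle\ge1$.

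These countably many sets cover the points in question. They are closed, by weak* compactness of the balls of $W''$. A linear form which is maximal at an inner point of a segment is constant on that segment. Hence $H_{i,N}$ contains no point $(1-t)\ell+t\ell_i$ with $\ell\in D_W$ and $0<t<1$. By (3.1), it has empty interior. ■

## 4. Extraction of qualified subspaces

In this section $\gamma$ is finite. Fix sets $\Omega_m\uparrow\Omega$ of finite measure, and define

$$
d(u)=\inf\{\beta>0\,;\ I_\gamma(u/\beta)<\infty\},\qquad u\in L.
$$

We have $d\le p$, and $d=0$ on $U$. A function $u$ is one-sided if and only if exactly one of $d(u)$ and $d(-u)$ vanishes.

**Lemma 4.1.** *If $L$ contains no one-sided function, there is a constant $C$ such that $d(-u)\le Cd(u)$ for all $u\in L$.*

*Proof.* Since $d(u)=\max(d(u_+),d(-u_-))$, it is enough to treat functions of constant sign. If no constant works, there are functions $v_n$, all of the same constant sign, with $d(v_n)=1$ and $d(-v_n)<1/n$. Replacing $\gamma(x)$ by $\gamma(-x)$ and $v_n$ by $-v_n$ if necessary, we take $v_n\ge0$. Then

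$$
I_\gamma(v_n/2)+I_\gamma(-nv_n)<\infty,\qquad I_\gamma(2v_n)=\infty.
$$

The function $\gamma(2v_n)$ is integrable on each set $\Omega_{n,m}=\Omega_m\cap\{v_n\le m\}$, and these sets increase to $\Omega$. Choose $m$ large, then $m'>m$ large, and put $z_n=v_n\mathbf 1_{\Omega_{n,m'}\setminus\Omega_{n,m}}$. This is a bounded function with support of finite measure, and we can arrange that

$$
I_\gamma(z_n/2)+I_\gamma(-nz_n)\le2^{-n},\qquad I_\gamma(2z_n)\ge n.
$$

The second inequality forces $\gamma(x)\to\infty$ as $x\to+\infty$. The first then shows that $u=\sup_nz_n$ is finite almost everywhere.

For every real $t$, we have $I_\gamma(tu)\le\sum_nI_\gamma(tz_n)$. This series converges for $t=1/2$ and for all $t<0$. On the other hand, $I_\gamma(2u)\ge n$ for all $n$. So $u$ is one-sided, a contradiction. ■

**Proposition 4.2.** *Let $V\subset L$ be infinite-dimensional, and suppose that $d(-v)\le Cd(v)$ on $V$ for some $C$. Then $V$ has an infinite-dimensional quasi-symmetric, hence qualified, subspace.*

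*Proof.* Reflecting $\gamma$ changes neither the assumption nor the conclusion. We may therefore suppose that $x_+\le a(1+\gamma(x))$ on $\mathbb R$ for some $a>0$.

Choose $0<h\le1$ with $\int h\,dR\le1$, and put $\mu=hR$. Then $\int u_+\,d\mu\le2a\,p(u)$ on $L$. Hence

$$
\int|v|\,d\mu\le4a\,p(v)\quad\text{on}\quad V_0=\Big\{v\in V\,;\ \int v\,d\mu=0\Big\}.
$$

If $V_0$ is quasi-symmetric, we are done. Otherwise there are $v_n\in V_0$ with $\|v_n\|=p(-v_n)=1$ and $p(v_n)\to0$. These functions tend to $0$ in $\mu$-measure, and the assumption gives $d(\pm v_n)\to0$.

*Step 1: disjoint supports.* Fix a strictly positive $e\in L$ with $\|e\|_\diamond\le1$, and let $\varepsilon_j=2^{-j-3}$. We extract a subsequence, still written $(v_j)$, such that $d(\pm v_j)<\varepsilon_j$ and

$$
\int_{B_k}\big[\gamma(v_j/\varepsilon_j)+\gamma(-v_j/\varepsilon_j)\big]\,dR\le2^{-k}\quad(j<k),\qquad\text{where }B_k=\{|v_k|>\varepsilon_ke\}.
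$$

This is possible by induction. At stage $k$, the finitely many integrands already chosen are integrable, and $\mu(B_k)$ can be made arbitrarily small.

The sets $A_j=B_j\setminus\bigcup_{k>j}B_k$ are disjoint. Put $u_j=v_j\mathbf 1_{A_j}$. Both $v_j\mathbf 1_{\Omega\setminus B_j}$ and $v_j\mathbf 1_{B_j\setminus A_j}$ have norm at most $\varepsilon_j$. Consequently

$$
\sum_j\|v_j-u_j\|\le\tfrac14,\qquad\|u_j\|\le1,\qquad p(-u_j)\ge\tfrac12.\tag{4.1}
$$

*Step 2: pairing.* The convex functions $\theta_j(t)=I_\gamma(tu_j)$ map $[-1,1]$ into $[0,1]$, so they are equicontinuous on $[-\frac12,\frac12]$. After a further extraction, which preserves (4.1), we have

$$
|\theta_{2k-1}-\theta_{2k}|\le2^{-k-2}\quad\text{on }[-\tfrac12,\tfrac12],\qquad k\ge1.
$$

For a nonzero finitely supported real sequence $(a_k)$, put

$$
u=\sum_ka_k(u_{2k-1}-u_{2k}),\qquad v=\sum_ka_k(v_{2k-1}-v_{2k}).
$$

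For $j=2k-1$ or $j=2k$, we have $u\mathbf 1_{A_j}=-|a_k|u_j$. Hence $|a_k|\le2p(u)$. In particular $p(u)>0$, and we normalize $p(u)=1$. Then $|a_k|/4\le1/2$, and

$$
\begin{aligned}
I_\gamma(-u/4)&=\sum_k\big[\theta_{2k-1}(-a_k/4)+\theta_{2k}(a_k/4)\big]\\
&\le\sum_k\big[\theta_{2k}(-a_k/4)+\theta_{2k-1}(a_k/4)\big]+\tfrac12=I_\gamma(u/4)+\tfrac12\le1.
\end{aligned}
$$

Thus $\|u\|\le4$. By (4.1), $\|v-u\|\le1/2$, so $p(v)\ge1/2$ and $\|v\|\le9/2$. The functions $v_{2k-1}-v_{2k}$ are therefore linearly independent, and $\|\cdot\|\le9p$ on their span. ■

## 5. A hereditarily unqualified space

**Gowers' space.** A block sequence of a basis is a sequence of nonzero vectors with finite successive supports. Two sequences $(y_n)$ and $(z_n)$ are equivalent if the norms of the finite sums $\sum a_ny_n$ and $\sum a_nz_n$ are uniformly comparable.

**Theorem 5.1** (Gowers [Gow]; see [FeR, Sections 1.2 and 2.1]). *There is a real reflexive Banach space $G$ with an unconditional basis $(e_n)_{n\ge1}$ such that two block sequences supported on disjoint sets of coordinates are never equivalent.*

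We take an equivalent norm $\|\cdot\|_G$ for which the basis is $1$-unconditional, and we normalize the basis. Then $G$ is a Banach lattice for the coordinatewise order. The next lemma says that each of its infinite-dimensional subspaces contains almost nonpositive unit vectors.

**Lemma 5.2.** *For every infinite-dimensional vector subspace $X$ of $G$,*

$$
\inf\{\|x_+\|_G\,;\ x\in X,\ \|x\|_G=1\}=0.
$$

*Proof.* Otherwise there is $0<c\le1$ with $\|x_\pm\|_G\ge c\|x\|_G$ on $X$. The space $X$ contains nonzero vectors vanishing on any prescribed finite set of coordinates. Successive truncations therefore give $x_n\in X$ and a normalized block sequence $(y_n)$ with $\sum_n\|x_n-y_n\|_G\le c/4$.

For finite sums $y=\sum a_ny_n$ and $x=\sum a_nx_n$, we have $\max|a_n|\le\|y\|_G$, so $\|x-y\|_G\le\frac c4\|y\|_G$. It follows that

$$
\|y\|_G\ge\|y_\pm\|_G\ge c\|x\|_G-\|x-y\|_G\ge\tfrac c2\|y\|_G.
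$$

Apply this to $y=\sum|a_n|y_n$, for which $\|y_\pm\|_G=\|\sum a_n(y_n)_\pm\|_G$. We find that $((y_n)_+)$ and $((y_n)_-)$ are equivalent block sequences with disjoint supports. This contradicts Theorem 5.1. ■

**The embedding.** After multiplication by a nonzero scalar, a one-sided function $u$ satisfies

$$
I_\gamma(tu)<\infty\ \text{ for all }t\le1,\qquad I_\gamma(2u)=\infty.\tag{5.1}
$$

**Proposition 5.3.** *If $L$ contains a one-sided function, it contains a closed hereditarily unqualified subspace isomorphic to $G$.*

*Proof.* We first find $u$ satisfying (5.1) and disjoint sets $A_n$, $n\ge1$, with

$$
I_\gamma(2u\mathbf 1_{A_n})>1,\quad\text{so that}\quad p(u\mathbf 1_{A_n})\ge\tfrac12.\tag{5.2}
$$

If $\gamma$ is finite, take any $u$ as in (5.1). The integrals of $\gamma(2u)$ over the sets $\Omega_m\cap\{|u|\le m\}$ are finite and increase to infinity, so suitable successive differences of these sets satisfy (5.2).

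If $\gamma$ is not finite, the existence of a one-sided function forces $\operatorname{dom}\gamma$ to be a half-line. Since $R$ is then bounded and nonatomic, we take a constant $u$ satisfying (5.1) and any disjoint sets $A_n$ of positive measure.

For $x\in G$, the number $\|x_+\|_G$ is the maximum of $\varphi(x)$ over the positive forms $\varphi$ in the unit ball of $G'$. As $G$ is separable, there is a sequence $(\varphi_n)$ of such forms with

$$
\sup_n\varphi_n(x)=\|x_+\|_G,\qquad x\in G.
$$

Define

$$
Tx=u\sum_n\varphi_n(x)\mathbf 1_{A_n},\qquad V=T(G).
$$

We have $|Tx|\le\|x\|_G\,|u|$. Restricting $Tx$ to each $A_n$ and using (5.2), we also get $p(Tx)\ge\frac12\|x_+\|_G$. Hence

$$
\tfrac14\|x\|_G\le\|Tx\|\le\|u\|_\diamond\|x\|_G,
$$

and $V$ is a closed subspace of $L$ isomorphic to $G$.

Let $X\subset G$ be infinite-dimensional. By Lemma 5.2, there are

$$
x_k\in X\cap\ker\varphi_1\cap\dots\cap\ker\varphi_k,\qquad\|x_k\|_G=1,\qquad\|(x_k)_+\|_G\le1/k.
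$$

Fix $t>0$. For $k\ge t$, all the numbers $t\varphi_n(x_k)$ lie in $[-t,1]$, and they vanish for $n\le k$. By convexity and (5.1),

$$
I_\gamma(tTx_k)\le\sum_{n>k}\int_{A_n}\big[\gamma(u)+\gamma(-tu)\big]\,dR\longrightarrow0\qquad(k\to\infty).
$$

Since $t$ is arbitrary, $p(Tx_k)\to0$, whereas $\|Tx_k\|\ge1/4$. So no infinite-dimensional subspace of $V$ is quasi-symmetric.

Finally, let $W\subset V$ be infinite-dimensional. If $\ell$ belonged to $\operatorname{ridom}\Psi_W^*$, then $\ker\ell$ would be infinite-dimensional and quasi-symmetric, by Lemma 2.2. Hence $W$ is not qualified. ■

## 6. The integrands with a hereditarily unqualified space

We first translate the existence of a one-sided function into a growth condition.

**Lemma 6.1.** *Let $R$ be bounded and nonatomic. Then $L$ contains a one-sided function if and only if (1.2) fails.*

*Proof.* Integrating (1.2) shows that no function satisfies (5.1). Conversely, suppose that (1.2) fails.

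The domain of $\gamma$ cannot be bounded. If it were, then for large $C$ the condition $\gamma(-Cx)<\infty$ would imply $\gamma(2x)\le1$, and (1.2) would hold. If the domain is a half-line, nonzero constants are one-sided.

If $\gamma$ is finite, choose $x_n$ such that

$$
R(\Omega)\,\gamma(2x_n)\ge2^n\big(1+\gamma(x_n)+\gamma(-nx_n)\big).
$$

There are disjoint sets $A_n$ with $R(A_n)=1/\gamma(2x_n)$, because these numbers sum to at most $R(\Omega)$. The function $\sum_nx_n\mathbf 1_{A_n}$ satisfies (5.1). ■

**Theorem 6.2.** *Assume (1.1).*

(a) *Every infinite-dimensional subspace of $U$ has an infinite-dimensional qualified subspace.*

(b) *The space $L$ contains a hereditarily unqualified subspace if and only if it contains a one-sided function. When $R$ is bounded and nonatomic, this happens if and only if (1.2) fails.*

(c) *When such a subspace exists, there is one, $V$, which is closed, separable and reflexive. For every closed infinite-dimensional $W\subset V$, the biconjugate $\overline{\Psi_W}$ equals $\Psi_W$ on $W$ and $+\infty$ elsewhere, forms being identified with their restrictions to $W'$. If moreover $\gamma$ is strictly convex on its domain, then outside a meagre subset of $D_W$ there is neither a multiplier nor a degenerate multiplier.*

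*Proof.* (a) If $\gamma$ is not finite, then $U=\{0\}$. If it is finite, Proposition 4.2 applies, since $d=0$ on $U$.

(b) A one-sided function yields a hereditarily unqualified subspace by Proposition 5.3. Suppose that there is no one-sided function. If $\gamma$ is finite, apply Lemma 4.1 and Proposition 4.2. Otherwise $R$ is bounded, and $\operatorname{dom}\gamma$ is bounded because constants are not one-sided. Then $p$ is comparable to $\|\cdot\|_\infty$, so every subspace is quasi-symmetric, hence qualified. The second sentence of (b) is Lemma 6.1.

(c) Take $V$ from Proposition 5.3. For closed $W\subset V$, we have $W''=W$, and $W'$ is separable. The formula for $\overline{\Psi_W}$ follows from (2.4) and the lower semicontinuity of $\Psi_W$. The last assertion follows from Theorem 3.1. ■

*Remarks.* 1. Let $R$ be bounded and nonatomic, and consider the power divergences

$$
\gamma^*(y)=\frac{(1+y)^\alpha-1-\alpha y}{\alpha(\alpha-1)},\qquad y\ge-1,
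$$

with the usual limits at $\alpha=0$ and $\alpha=1$. For $\alpha>1$, $\gamma$ grows like a power at both ends and (1.2) holds. For $\alpha=1$, $\gamma=\tau$ and (1.2) fails as $x\to+\infty$. For $\alpha<1$, $\operatorname{dom}\gamma$ is a half-line. Hereditarily unqualified spaces thus exist exactly when $\alpha\le1$. For $\alpha<1$, which includes Burg's entropy, they consist of bounded functions.

2. Part (a) does not extend to the abstract functionals on Riesz spaces of [Lé1, Theorem 4.7]. Indeed,

$$
\Phi(x)=\|x_+\|_G^2+\sum_n2^{-n}\big((x_n)_-\big)^2,\qquad x=\sum_nx_ne_n\in G,
$$

is finite and satisfies the assumptions of that theorem, with the norms $\|x\|_G$ and $(\sum2^{-n}x_n^2)^{1/2}$. Its gauge is $\Phi^{1/2}$, and the norm (2.3) is equivalent to $\|\cdot\|_G$. Applying Lemma 5.2 to vectors whose first coordinates vanish, one sees that no infinite-dimensional subspace is quasi-symmetric. By Lemma 2.2, $\operatorname{ridom}(\Phi_{|W})^*$ is empty for every infinite-dimensional $W\subset G$.

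**A consequence for the relative entropy.** Let $R$ be a nonatomic probability measure and $\gamma=\tau$. Then $L$ consists of the functions $u$ with $\int e^{t|u|}\,dR<\infty$ for some $t>0$, and $U$ of those for which this holds for all $t>0$. For $g\ge0$, put

$$
H(g)=\int(g\log g-g+1)\,dR.
$$

When $H(g)<\infty$, define $\ell_g\in W'$ by $\langle\ell_g,w\rangle=\int w(g-1)\,dR$. Young's inequality gives $\Psi_W^*(\ell_g)\le H(g)$.

The last result shows that multipliers can be missing on every closed infinite-dimensional $W\subset V$ even when the minimum is attained at a strictly positive function.

**Corollary 6.3.** *In this setting, let $V$ be the space of Theorem 6.2(c). For every closed infinite-dimensional $W\subset V$, there is $f>0$, with $f\in L_2(R)$ and $\log f\in L_1(R)$, such that:*

(a) *$f$ is the unique minimizer of $H(g)$ subject to $\int wg\,dR=\int wf\,dR$ for all $w\in W$, and $H(f)=\Psi_W^*(\ell_f)$;*

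(b) *$W^{**}$ contains neither a multiplier nor a degenerate multiplier at $\ell_f$.*

*Proof.* Since $W$ is not quasi-symmetric, there are $w_k\in W$ with $p(w_k)\le2^{-k-2}$ and $\|w_k\|\ge k$. The inequality $|x|\le1+\tau(x)$ gives $\int|w_k|\,dR\le2p(w_k)$. The functions

$$
z=\sum_kw_k,\qquad b=\sum_k(w_k)_+,\qquad s=\sum_k|w_k|=2b-z
$$

are therefore integrable. By sublinearity and Fatou's lemma, $I_\tau(4b)\le1$, so $e^{4b}$ is integrable and $b\in L$. If $z$ belonged to $L$, so would $s$, and we would have $k\le\|w_k\|\le\|s\|_\diamond$ for all $k$. Hence $z\notin L$.

Put $f=e^z$. Since $f\le e^b$, it belongs to $L_2(R)$. The partial sums $z_n=\sum_{k\le n}w_k$ lie in $W$ and satisfy $|z_n|\le s$ and $z_n\le b$. Moreover, $sf\le1+3be^b$. Dominated convergence gives

$$
\Psi_W^*(\ell_f)\ge\int(z_nf-e^{z_n}+1)\,dR\longrightarrow H(f).
$$

Together with Young's inequality and the strict convexity of $H$, this proves (a).

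By Proposition 2.1 and reflexivity, a multiplier of either kind is represented by some $w\in W$. If $w$ is a multiplier, then

$$
\int w(f-1)\,dR=I_\tau(w)+H(f).
$$

Equality in Young's inequality forces $w=z$ almost everywhere, which is impossible since $z\notin L$.

If $w$ is a degenerate multiplier, then $\int w(g-f)\,dR\le0$ whenever $H(g)<\infty$. The choice $g=f(1+\operatorname{sgn}w)$ gives $\int|w|f\,dR\le0$. Thus $w=0$, which the definition excludes. ■

## References

[BoL] J. M. Borwein and A. S. Lewis. Partially finite convex programming, Part I: Quasi relative interiors and duality theory. *Math. Programming*, **57** (1992), 15–48.

[Bor] J. M. Borwein. On the failure of maximum entropy reconstruction for Fredholm equations and other infinite systems. *Math. Programming*, **61** (1993), 251–261.

[EkT] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems.* North-Holland (Amsterdam, 1976).

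[FeR] V. Ferenczi and C. Rosendal. Banach spaces without minimal subspaces – examples. *Ann. Inst. Fourier*, **62** (2012), 439–475. arXiv:1104.4724.

[GLT] E. D. Gluskin, A. E. Litvak and N. Tomczak-Jaegermann. An example of a convex body without symmetric projections. *Israel J. Math.*, **124** (2001), 267–277.

[Gow] W. T. Gowers. A solution to Banach's hyperplane problem. *Bull. London Math. Soc.*, **26** (1994), 523–530.

[KaP] M. I. Kadec and A. Pełczyński. Bases, lacunary sequences and complemented subspaces in the spaces $L_p$. *Studia Math.*, **21** (1962), 161–176.

[Lé1] C. Léonard. Convex conjugates of integral functionals. *Acta Math. Hungar.*, **93** (2001), 253–280.

[Lé2] C. Léonard. Minimizers of energy functionals. *Acta Math. Hungar.*, **93** (2001), 281–325.

[Lé3] C. Léonard. Minimization of entropy functionals. *J. Math. Anal. Appl.*, **346** (2008), 183–204. Numbering as in arXiv:0710.1462.

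[Phe] R. R. Phelps. Some topological properties of support points of convex sets. *Israel J. Math.*, **13** (1972), 327–336.

[RaR] M. M. Rao and Z. D. Ren. *Theory of Orlicz Spaces.* Marcel Dekker (New York, 1991).

[Ro1] R. T. Rockafellar. Level sets and continuity of conjugate convex functions. *Trans. Amer. Math. Soc.*, **123** (1966), 46–63.

[Ro2] R. T. Rockafellar. Local boundedness of nonlinear, monotone operators. *Michigan Math. J.*, **16** (1969), 397–407.
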